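# Concentration of Mutual Friend Counts via a Single Product

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutual friend counts are a cheap way to decide which neighbors of a node share its community. Kim and Rinaldo justified this method under the stochastic block model through a theorem on the uniform concentration of the normalized counts at rate $\sqrt{\log n/n}$. Their proof uses two lemmas, an event controlling all community sizes, and a summation over possible ego networks. We prove the theorem by clearing a denominator and taking the expectation of a product of independent factors. The only analytic input is the inequality $u(1-u)\le 1/4$. The resulting bound holds at every network size, has no remainder term, and does not involve the number of communities. A separate argument shows that the range of deviations in the original statement needs a correction, and that our constant cannot be improved in general.

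## 1 Introduction

Many questions about a large social network concern one user, and can be answered from that user's neighborhood. The `Mutual-Friends` algorithm of Kim and Rinaldo [6] is a local method of this kind. Its guarantee under the stochastic block model (SBM) rests on their Theorem 1, which says that all of the normalized mutual friend counts are simultaneously close to their means.

For ordinary degrees, the corresponding statement is due to [2] and follows from Hoeffding's inequality [5] and a union bound. The additional difficulty in an ego network is that the normalization is random. There are three existing ways to approach it.

- The proof in [6] finds the conditional law of each count, shows that every community in the ego network has a typical size, and sums over the configurations of edges at the ego. It is the only proof of this theorem that we know of in the literature.
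- One can control the numerator and denominator separately and then expand their ratio, as [7, Lemmas 3.2, 3.3 and 3.6] does for two balanced communities, with unspecified constants. Unnormalized common neighbor counts were analyzed earlier in [10].
- One can use the observation, made for example in [8], that an ego network is again a block model. After computing its community proportions, one could apply the degree bound of [2] and average over the size of the ego network.

Each of these combines a tail inequality with an analysis of the random number of neighbors.

Our main contribution is a proof that needs neither step. Once the denominator is cleared, each remaining node of the *whole* network contributes one independent factor to an exponential weight, and a node that is not adjacent to the ego contributes the factor 1. It is then enough to bound the mean of one factor. The ingredients are classical: the estimate for one Bernoulli variable is Hoeffding's [5], and we reprove it, while keeping a random normalizer inside the exponential is the idea behind inequalities for ratios such as those of de la Peña [3]. The complete proof follows the references.

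## 2 The `Mutual-Friends` Algorithm

Fix an *ego* node $e$ and call its neighbors *alters*. The algorithm counts the friends that each alter shares with $e$, divides these counts into two clusters, and returns the alters in the higher cluster. In the *largest-gap* version, the division is made at the widest gap between consecutive sorted counts.

### 2.1 Terminology

We use the notation of [6]. There are $n\ge3$ nodes with independent labels $Z_1,\dots,Z_n\in[Q]$, where $\mathbb P(Z_i=q)=\alpha_q>0$. Given the labels, the edge indicators $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\pi_{Z_iZ_j}$, for a symmetric matrix $\pi$. For distinct nodes $e,i,j$, summing over the label of $j$ gives

$$\bar\pi_r:=\mathbb P(A_{je}=1\mid Z_e=r,\,Z_i=s)=\sum_q\alpha_q\pi_{rq},$$

$$\breve\pi_{rs}:=\mathbb P(A_{ij}=1\mid A_{je}=1,\,Z_e=r,\,Z_i=s)=\frac1{\bar\pi_r}\sum_q\alpha_q\pi_{rq}\pi_{sq}.$$

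The second formula agrees with [6, Remark 1]. For it to be defined we need $\rho:=\min_r\bar\pi_r>0$, which we assume throughout. We do not assume assortativity.

The mutual friend count of an alter $i$, its normalization, and the largest deviation are

$$D_i^*:=\sum_{j\ne e,i}A_{je}A_{ij},\qquad T_i^*:=\frac{D_i^*}{\sum_{j\ne e,i}A_{je}},\qquad d_n^*:=\max_{i:\,A_{ie}=1}\left|T_i^*-\breve\pi_{Z_eZ_i}\right|.$$

If there are no alters, then $d_n^*=0$. If there is exactly one, then $T_i^*$ is $0/0$ and we set $d_n^*=\infty$, so that our bound also holds under any other convention.

## 3 Statistical Analysis of the Counts

The algorithm succeeds when $d_n^*$ is small compared with the separation between the means $\breve\pi_{Z_es}$. The main theorem bounds the probability that it is large.

**Theorem 1.** *For all $n\ge3$, $t>0$ and $r\in[Q]$,*

$$\mathbb P(d_n^*>t\mid Z_e=r)\le 2(n-1)\,\bar\pi_r\left(1-\bar\pi_r+\bar\pi_r\exp(-2t^2)\right)^{n-2}.\tag{1}$$

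*Consequently, for fixed $\pi$ and $\alpha$ and any constant $c>1/\sqrt{2\rho}$,*

$$\mathbb P(d_n^*>t_n)\overset{n\to\infty}{\longrightarrow}0\qquad\text{whenever } t_n\ge c\sqrt{\log n/n}\ \text{ for all large } n.$$

*In particular, this holds for every fixed $t>0$, and $d_n^*=O(\sqrt{\log n/n})$ with probability tending to one.*

**Remark 1.** *Since (1) is a finite-sample bound, $Q$, $\pi$ and $\alpha$ may depend on $n$. If $\mu:=n\bar\pi_r\to\infty$, however slowly, then at $t=c\sqrt{\log\mu/\mu}$ the right side of (1) is at most $\mu^{1-2c^2+o(1)}$.*

### 3.1 Conditions on $t$

The hypothesis in [6] is printed as $0<t=O(\sqrt{\log n/n})$. This has to be read as saying that a deviation of that order suffices, which is the form proved above. Indeed, $\mathbb P(d_n^*>t)$ increases as $t$ decreases, and the final bound in [6] also tends to zero only when $t$ is at least a sufficiently large multiple of $\sqrt{\log n/n}$.

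The next result confirms that a lower bound on $t$ is unavoidable. It plays no part in the proof of Theorem 1. For Erdős–Rényi graphs, much finer results of this type are known for degrees [1] and for common neighbors [9]. Define

$$V_{rs}:=\sum_q\alpha_q\pi_{rq}\pi_{sq}(1-\pi_{sq}),\qquad V_r:=\max_{s:\,\pi_{rs}>0}V_{rs},\qquad c_r:=\frac{\sqrt{2V_r}}{\bar\pi_r}.$$

**Proposition 1.** *Fix $\pi$ and $\alpha$. Conditionally on $Z_e=r$, we have $d_n^*\sqrt{n/\log n}\to c_r$ in probability.*

This has three consequences.

1. *The rate is optimal.* If all entries of $\pi$ lie in $(0,1)$, then every $c_r$ is positive, so $\mathbb P(d_n^*>t_n)\to1$ whenever $t_n=o(\sqrt{\log n/n})$. The literal reading of the printed statement is therefore false.
2. *The constant in Theorem 1 is attained.* If $\pi_{qq}=1/2$ for all $q$ and the other entries vanish, then $V_r=\bar\pi_r/4$ and $\max_r c_r=1/\sqrt{2\rho}$.
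3. *The weights $\alpha_q$ in the exponent are needed.* The last display of [6] has $n\sum_q\pi_{rq}$ in its exponent, where (1) leads to $n\sum_q\alpha_q\pi_{rq}$. Take $\alpha=(1/2,1/2)$, $\pi_{11}=\pi_{22}=0.6$, $\pi_{12}=0.4$ and $t^2=0.75\log n/n$. The unweighted expression tends to zero, but $c_1^2=c_2^2=0.96$, so $\mathbb P(d_n^*>t)\to1$.

### 3.2 Perfect Recovery

The recovery guarantee [6, Corollary 1] follows from Theorem 1 by the gap argument of [2, 6]. Fix $\pi$, $\alpha$ and $r$. Suppose that $\pi_{rr}>0$ and that $\pi_{rs}>0$ for some $s\ne r$, so that there are two kinds of alters to separate. Put

$$\Delta:=\breve\pi_{rr}-\max_{s\ne r}\breve\pi_{rs},\qquad W:=\max_{s\ne r}\breve\pi_{rs}-\min_{s\ne r}\breve\pi_{rs}.$$

**Corollary 1.** *If $\Delta>W$, then conditionally on $Z_e=r$, the largest-gap algorithm returns exactly the alters with label $r$, with probability tending to one.*

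*Proof.* Fix $0<t<(\Delta-W)/4$. With probability tending to one, both kinds of alters occur and $d_n^*\le t$. The values $T_i^*$ with $Z_i=r$ then exceed all the others by at least $\Delta-2t$, while any gap within either group is at most $W+2t<\Delta-2t$. All alters have the same denominator, so the unnormalized counts are split in the same place. □

## 4 Conclusions

Uniform concentration of mutual friend counts reduces to a calculation on three nodes: the ego, an alter, and one potential mutual friend. The size and composition of the ego network need not be controlled.

The calculation does not use the finiteness of the label set. With sums over labels replaced by integrals, it gives (1) whenever the labels are independent and identically distributed and the edges are independent given the labels, with probabilities determined by their endpoints' labels. This includes the undirected mixed membership models raised as a next step in [6]. Whether the means are separated enough for clustering in those models is a different question, which we do not address.

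## Proof of Theorem 1

A Bernoulli variable $Y$ with mean $p$ satisfies

$$\mathbb E\exp\{\lambda(Y-p)\}\le\exp(\lambda^2/8)\qquad\text{for all real }\lambda.\tag{2}$$

Indeed, the logarithm of the left side and its first derivative vanish at $\lambda=0$, and its second derivative is $u(1-u)\le1/4$, where $u=p\exp(\lambda)/(1-p+p\exp(\lambda))$.

Condition on $Z_e=r$. If $d_n^*>t$, then multiplying by the denominator of $T_i^*$ shows that, for some alter $i$ and some sign $\sigma$,

$$\sum_{j\ne e,i}A_{je}\left[\sigma(A_{ij}-\breve\pi_{rZ_i})-t\right]\ge0.$$

This also covers a lone alter, for which the sum is zero. Hence

$$\mathbf 1\{d_n^*>t\}\le\sum_{i\ne e}\ \sum_{\sigma=\pm1}A_{ie}\prod_{j\ne e,i}\exp\left\{4tA_{je}\left[\sigma(A_{ij}-\breve\pi_{rZ_i})-t\right]\right\}.\tag{3}$$

Fix $i$ and $\sigma$, and condition also on $Z_i=s$. Then $A_{ie}$ and the $n-2$ factors are independent, because the $j$th factor is determined by the triple $(Z_j,A_{je},A_{ij})$, and the model generates these triples independently of one another and of $A_{ie}$.

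With probability $1-\bar\pi_r$ we have $A_{je}=0$, and the $j$th factor is 1. Given $A_{je}=1$, the variable $A_{ij}$ is Bernoulli with mean $\breve\pi_{rs}$, so (2) with $\lambda=4\sigma t$ bounds the mean of the factor by $\exp(2t^2-4t^2)$. Each factor therefore has mean at most

$$1-\bar\pi_r+\bar\pi_r\exp(-2t^2),$$

whatever the value of $s$. Since $\mathbb E[A_{ie}\mid Z_e=r]=\bar\pi_r$, taking expectations in (3) gives (1).

At $t=c\sqrt{\log n/n}$, the right side of (1) is, for every $r$, at most

$$2n\exp\left\{-(n-2)\rho\left(1-\exp(-2t^2)\right)\right\}=n^{1-2\rho c^2+o(1)}.$$

This tends to zero when $c>1/\sqrt{2\rho}$, and increasing $t$ can only decrease $\mathbb P(d_n^*>t)$. □

## Proof of Proposition 1

This section is needed only for the optimality statements in Section 3.1. We use the following case of the Gärtner–Ellis theorem [4, Section 2.3]. Suppose that $a_n\to\infty$ and that real random variables $Y_n$ satisfy $a_n^{-1}\log\mathbb E\exp(\theta a_nY_n)\to V\theta^2/2$ for all real $\theta$. Then $a_n^{-1}\log\mathbb P(Y_n>x)\to-x^2/(2V)$ for each $x>0$, the limit being $-\infty$ if $V=0$.

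Put $L=\sqrt{n\log n}$. Let $S$ be a sum of at most $n$ independent centered Bernoulli variables, with $\operatorname{Var}S=(V+o(1))n$. Taylor expansion gives $\log\mathbb E\exp(\lambda S)=\frac12\lambda^2\operatorname{Var}S+O(n|\lambda|^3)$. Taking $a_n=\log n$ and $Y_n=\pm S/L$, we obtain, for either sign and each fixed $x>0$,

$$\mathbb P(\pm S>xL)=n^{-x^2/(2V)+o(1)}.\tag{4}$$

For $V=0$, this means decay faster than every power of $n$.

Given $Z_e=r$, the number $B_q$ of alters with label $q$ is $\mathrm{Bin}(n-1,\alpha_q\pi_{rq})$. By Chebyshev's inequality, with probability tending to one,

$$|B_q-n\alpha_q\pi_{rq}|\le\sqrt n\,(\log n)^{1/4}=o(L)\qquad\text{for all }q.$$

Condition on all labels and all edges at $e$, choosing for each large $n$ any possible outcome with this property. It suffices to prove convergence along every such sequence of outcomes.

The edges between alters are now independent, and there are $m=n\bar\pi_r+o(L)$ alters. An alter $i$ with label $s$ has $\pi_{rs}>0$ and

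$$\mathbb ED_i^*=\sum_qB_q\pi_{sq}-\pi_{ss}=(m-1)\breve\pi_{rs}+o(L),\qquad\operatorname{Var}D_i^*=(V_{rs}+o(1))n.$$

With $S_i:=D_i^*-\mathbb ED_i^*$, it follows that $(m-1)d_n^*=\max_i|S_i|+o(L)$. We must therefore show that $\max_i|S_i|/L\to\sqrt{2V_r}$ in probability.

For the upper bound, let $x>\sqrt{2V_r}$. There are fewer than $n$ variables $S_i$, with at most $Q$ distinct laws, so (4) and a union bound give $\mathbb P(\max_i|S_i|>xL)\to0$.

For the lower bound, we may assume $V_r>0$. Let $0<x<y<\sqrt{2V_r}$, and choose $s$ with $\pi_{rs}>0$ and $V_{rs}=V_r$. For large $n$ there is a set $I$ of $\lfloor n/\log n\rfloor$ alters with label $s$. For $i\in I$, write $S_i=S_i'+S_i''$, where $S_i'$ collects the edges to alters outside $I$ and $S_i''$ collects those inside $I$.

Since $\operatorname{Var}S_i''=o(n)$, (4) and a union bound give $\max_{i\in I}|S_i''|\le(y-x)L$ with probability tending to one. The variables $S_i'$ involve disjoint sets of edges, so they are independent, and they have a common law with variance $(V_r+o(1))n$. By (4), the probability that none of them exceeds $yL$ is at most

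$$\exp\left\{-|I|\,n^{-y^2/(2V_r)+o(1)}\right\}\longrightarrow0.$$

Hence $\max_i|S_i|>xL$ with probability tending to one. □
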